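\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\df}{\vcentcolon=}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Sharp limits to Tusn\'ady's inequality at many times at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
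In the bulk, the number of heads in $t$ fair coin tosses can be coupled with a Gaussian variable to within $1/2+o(1)$. We determine how far this extends when the coin-tossing walk and one Brownian motion, with the same mean and variance, are coupled along a deterministic sequence of times. If the gaps $m_j$ between the times are nondecreasing, then under every coupling the upper limit of the error is almost surely at least
\[
\frac12+\limsup_{j\to\infty}\frac{(2\log j)^{3/2}}{48\sqrt{m_j}},
\]
and some coupling attains this value. The walk can be made to agree with the rounded Brownian motion at all large times of the sequence if and only if $\sum_j m_j^{-2}<\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_t$ be the number of heads in the first $t$ tosses of a fair coin, let $W$ be a standard Brownian motion, and put
\[
Y_t\df\frac t2+\frac{W_t}{2},\qquad Z_t\df\frac{W_t}{\sqrt t}.
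\]
For one fixed $t$, the quantile coupling of $X_t$ and $Y_t$ satisfies the inequality $|X_t-Y_t|\le 1+Z_t^2/8$ of \citet{Tus}; see \citet{BM} for a proof. \citet{Mas} lowered the constant $1$ to $3/4$, and \citet{CP} obtained a bound of order $1+|Z_t|^3/\sqrt t$. The inequalities of \citet{ZS} locate every binomial quantile between two consecutive integers. Our starting point is Theorem~1.1 of \citet{Oui}, which states that, for $t\ge 4\cdot 10^7$,
\begin{equation}\label{eq:Ouimet}
\left|X_t-Y_t-\frac{Z_t-Z_t^3}{24\sqrt t}\right|\le\frac12+\frac{2\cdot 20^6}{t}
\qquad\text{in the bulk } |Z_t|\le\sqrt{\log t}.
\end{equation}
The constant $1/2$ cannot be lowered, since $X_t$ is an integer.

The coupling in \eqref{eq:Ouimet} depends on $t$, and one may ask for how many values of $t$ a single coupling of the two processes can serve. The restriction to the bulk is no obstacle: by the law of the iterated logarithm, $Z_t$ is in the bulk for all large $t$, and the cubic correction tends to zero. If \eqref{eq:Ouimet} held along a sequence of times, the error along that sequence would therefore be at most $1/2+o(1)$.

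For the sequence of all integers this is impossible. The best order of the error is then $\log t$, by the theorem of \citet{KMT1,KMT2} and the lower bounds that follow from \citet{Bar} and \citet{ER}. For widely spaced times, one can try to compare joint laws in total variation. \citet{KKM} do this to make Markov chains and diffusions coincide on a coarse grid, and related comparisons for lattice variables, smoothed by uniform noise, appear in \citet{Car} and \citet{BCLZ}. We know of no earlier work that identifies the sequences along which the error can be bounded, or the least possible bound.

This paper answers both questions. Given integers $0=t_0<t_1<t_2<\cdots$, finite or infinite in number, write
\[
m_j\df t_j-t_{j-1},\qquad D_j\df|X_{t_j}-Y_{t_j}|,
\]
and, for $\eta\ge0$,
\begin{equation}\label{eq:Sigma}
\Sigma(\eta)\df\sum_j F_\eta(m_j),\qquad\text{where }
F_\eta(x)\df\frac1{x^2}\exp\Big(-\frac12\big(48\,\eta\sqrt x\big)^{2/3}\Big).
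\end{equation}
A \emph{coupling} is any joint law of the processes $X$ and $Y$ with the right marginals. No adaptedness is required. Our main result says that $\Sigma(\eta)$ decides whether the accuracy $1/2+\eta$ can be reached.

\begin{theorem}[Tusn\'ady's inequality at many times]\label{thm:main}
For every $\e\in(0,1)$ there are $c,C>0$, depending only on $\e$, such that the following holds for all $K\ge1$, all integers $0=t_0<\dots<t_K$ and all $0\le\eta\le c\min_j m_j$.
\begin{enumerate}
\item[\rm(a)] Every coupling satisfies
\[
\PP\Big(\max_{j\le K}D_j\le\frac12+(1-\e)\eta\Big)\le\exp\big(m_1^{-2}-c\,\Sigma(\eta)\big).
\]
\item[\rm(b)] Some coupling satisfies
\[
\PP\Big(\max_{j\le K}D_j>\frac12+(1+\e)\eta\Big)\le C\big(m_1^{-2}+\Sigma(\eta)\big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

For infinite sequences the answer is exact, and no regularity of the gaps is needed.

\begin{corollary}\label{cor:as}
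Let $(t_j)$ be infinite, let $N(m)\df\#\{j:m_j\le m\}$, and put
\begin{equation}\label{eq:etastar}
\eta^\star\df\limsup_{m\to\infty}\frac{(2\log N(m))^{3/2}}{48\sqrt m}\in[0,\infty].
\end{equation}
\begin{enumerate}
\item[\rm(i)] Every coupling satisfies $\limsup_j D_j\ge\frac12+\eta^\star$ almost surely, and some coupling gives equality almost surely.
\item[\rm(ii)] If $\sum_j m_j^{-2}=\infty$, then under every coupling, almost surely, $D_j>\frac12$ infinitely often. If $\sum_j m_j^{-2}<\infty$, then under some coupling, almost surely, $D_j\le\frac12$ for all large $j$.
\end{enumerate}
\end{corollary}

For equally spaced times we get the asymptotic size of the excess over $1/2$, whether this excess is small or large.

\begin{corollary}\label{cor:grid}
Let $n\to\infty$, let $m=m(n)\in\{1,\dots,n\}$, and put $\Delta_n\df\max_{j\le n/m}|X_{jm}-Y_{jm}|$.
\begin{enumerate}
\item[\rm(i)] There are couplings with $\PP(\Delta_n\le\frac12)\to1$ if and only if $m/n^{1/3}\to\infty$.
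\item[\rm(ii)] Assume that $m/\log n\to\infty$ and $m/n^{1/3}\to0$, and let
\[
\theta_n\df\frac{\big(2\log(n/m^3)\big)^{3/2}}{48\sqrt m}.
\]
For each $\lambda\in(0,1)$ we have $\PP(\Delta_n\le\frac12+\lambda\theta_n)\to0$, uniformly over all couplings. There are couplings with $(\Delta_n-\frac12)/\theta_n\to1$ in probability.
\end{enumerate}
\end{corollary}

\begin{remark}
For nondecreasing gaps, $\eta^\star=\limsup_j(2\log j)^{3/2}/(48\sqrt{m_j})$. In that case the accuracy $1/2+o(1)$ of \eqref{eq:Ouimet} can be kept along $(t_j)$ exactly when $m_j/(\log j)^3\to\infty$, and a bounded error is possible exactly when $\liminf_j m_j/(\log j)^3>0$. If $m_j\sim a(\log j)^3$, the least possible value of $\limsup_j D_j$ is
\[
\frac12+\frac{1}{12\sqrt{2a}}.
\]
\end{remark}

\section{Our approach}\label{sec:approach}

The cubic term of \eqref{eq:Ouimet} vanishes in the limit for the positions of the walk, but it need not vanish for the largest increments. Over a gap of length $m$, a Gaussian increment of $z$ standard deviations exceeds the corresponding binomial quantile by about $z^3/(24\sqrt m)$. A tolerance $1/2+\eta$ allows each end of the gap to move by only $\eta$ on average, because rounding uses up the other $1/2$. So the increments with $z^3>48\eta\sqrt m$ cannot all be matched. We prove Theorem~\ref{thm:main}(a) by counting them, with suitable weights.

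Showing that this is the only obstruction takes more work. The classical dyadic construction makes a rounding error at each of its levels, whereas we can afford just one per time. We therefore separate the change of distribution from the rounding. Extend the binomial probabilities to real arguments by
\begin{equation}\label{eq:b}
b_m(x)\df\frac{2^{-m}\,m!}{\Gamma(x+1)\Gamma(m-x+1)}
=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{1+e^{i\theta}}2\Big)^m e^{-i\theta x}\,\rd\theta .
\end{equation}
The second equality is Cauchy's beta integral \citep[Eq.~5.12.5]{DLMF}. Let $\BB$ be the signed measure on $\R^K$ with density $\prod_{j=1}^K b_{m_j}(y_j-y_{j-1})$, where $y_0\df0$. Let $\PP_X$ and $\PP_Y$ be the laws of $(X_{t_j})_{1\le j\le K}$ and $(Y_{t_j})_{1\le j\le K}$. We write $\|\cdot\|$ for the total variation norm (the $L^1$ norm of the density) and $T_\#$ for the image of a measure under a map $T$.

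The first step carries $\PP_Y$ close to $\BB$.

\begin{theorem}[Transport]\label{thm:transport}
For every $\e\in(0,1)$ there are $c,C>0$ with the following property. If $0\le\eta\le c\min_j m_j$ and $\Sigma(\eta)\le c$, there is a measurable map $T:\R^K\to\R^K$ such that $|T_j(y)-y_j|\le(1+\e)\eta$ for all $j$ and $y$, and
\[
\|T_\#\PP_Y-\BB\|\le C\big(m_1^{-2}+\Sigma(\eta)\big)^{1/2}.
\]
If $m_K^{-2}$ is added inside the parentheses, one can also require that $T_K(y)=y_K$.
\end{theorem}

The second step carries $\BB$ close to $\PP_X$. It does for the whole path what the refined continuity corrections of \citet{Cre} and \citet{Oui} do for one time.

\begin{theorem}[Simultaneous continuity correction]\label{thm:round}
There are absolute constants $c,C>0$ with the following property. Let $\eta_1,\dots,\eta_K\in[0,\frac12]$, let $n_j\df\min\{m_j,m_{j+1}\}$ for $j<K$, and let $n_K\df m_K$. If
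\[
\Theta\df\sum_{j=1}^K n_j^{-2}\exp(-c\,\eta_j^2n_j)\le c,
\]
there is a measurable map $T:\R^K\to\Z^K$ such that $|T_j(y)-y_j|\le\frac12+\eta_j$ for all $j$ and $y$, and $\|T_\#\BB-\PP_X\|\le C\,\Theta^{1/2}$.
\end{theorem}

For Theorem~\ref{thm:transport}, we deform the law of each increment while keeping its first three moments fixed. The rate of change of the joint density is then a sum of fourth derivatives. We telescope each of them over growing intervals centered on its gap. This gives a velocity field in which the two sides of a gap share the displacement equally. For Theorem~\ref{thm:round}, we round the odd coordinates and then the even ones. Since the Fourier transform of $b_m$ is supported in $[-\pi,\pi]$, restricting one class of coordinates to $\Z$ does not alter the marginal of the other class. Hence each coordinate is moved only once.

\begin{remark}
Several ingredients are borrowed. Large increments are the obstruction in \citet{Bar} and \citet{ER}, and the role of square summability is familiar from \citet{Kak}. Building a map from a path of densities is the method of \citet{Mos}. The function $\kappa_s$ in Lemma~\ref{lem:path} is an analogue of the higher-order Stein kernels of \citet{Fat}. Lemma~\ref{lem:01} rests on the standard link between tail triviality and coupling; see \citet{Tho}. Inequality \eqref{eq:Ouimet} motivates our results but is not used in the proofs.
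\end{remark}

\section{Proofs}\label{sec:proofs}

Let $\phi$ and $\Psi$ be the standard normal density and survival function. Put $\jb z\df1+|z|$ and $\sigma_j\df\sqrt{m_j}/2$. The positive constants $c,C$ may change from line to line. They may depend on $\e$ and on the parameter $\delta$ below, but never on $\eta$, on $K$ or on the times. We begin with the properties of $b_m$ that we need.

\begin{lemma}\label{lem:b}
Let $m,n\ge16$ and $\sigma\df\sqrt m/2$.
\begin{enumerate}
\item[\rm(i)] We have $\int(u-\frac m2)^2b_m(u)\,\rd u=\sigma^2$ and, for all $x,y\in\R$,
\begin{equation}\label{eq:sumint}
\begin{gathered}
\int b_m(u-x)\,\rd u=\sum_{k\in\Z}b_m(k-x)=1,\\
\int b_m(u-x)\,b_n(y-u)\,\rd u=\sum_{k\in\Z}b_m(k-x)\,b_n(y-k).
\end{gathered}
\end{equation}
\item[\rm(ii)] For $|z|\le\sqrt m$,
\[
\sigma\, b_m(\tfrac m2+\sigma z)\le\phi(z)\exp\Big(-\frac{z^4}{12m}+\frac{4z^2+C}{m}\Big).
\]
\item[\rm(iii)] Given $\delta\in(0,\frac1{20}]$, there is a smooth even function $Q$ on $\R$ with
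\begin{equation}\label{eq:Q}
|Q(0)|\le\frac Cm,\qquad -\frac8m\le Q''(z)\le\min\Big\{\frac13,\frac{(1+\delta)z^2}{m}\Big\},\qquad |Q'''|+|Q^{(4)}|\le C,
\end{equation}
such that the function $f_m(\frac m2+\sigma z)\df\sigma^{-1}\phi(z)e^{-Q(z)}$ satisfies
\begin{equation}\label{eq:fb}
|f_m(x)-b_m(x)|\le Ce^{-cm}\jb{x-\tfrac m2}^{-4},\qquad x\in\R.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The reflection formula for $\Gamma$ gives, for $u>0$,
\begin{equation}\label{eq:outside}
|b_m(-u)|=|b_m(m+u)|=2^{-m}\frac{|\sin\pi u|}{\pi u}\prod_{i=1}^m\frac{i}{i+u}\le 24\cdot2^{-m}\jb u^{-4}.
\end{equation}
So all the sums and integrals in (i) converge absolutely. The moments and the first line of \eqref{eq:sumint} follow from \eqref{eq:b} by inversion of Fourier integrals and of Fourier series. By the Plancherel and Parseval identities, both sides of the second line equal $b_{m+n}(y-x)$.

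Define the even function $Q_m$ on $[-\sqrt m,\sqrt m]$ by $\sigma b_m(\frac m2+\sigma z)=\phi(z)e^{-Q_m(z)}$. Stirling's formula gives $|Q_m(0)|\le C/m$. With $\psi_1(x)\df(\log\Gamma)''(x+1)=\sum_{i\ge1}(x+i)^{-2}$, we have
\[
Q_m''(z)=\frac m4\Big[\psi_1(\tfrac m2+\sigma z)+\psi_1(\tfrac m2-\sigma z)\Big]-1 .
\]
Since $1/(x+1)\le\psi_1(x)\le1/x$, it follows that, for $|z|<\sqrt m$,
\begin{equation}\label{eq:Qm}
\frac{z^2}{m-z^2}\ge Q_m''(z)\ge\frac{m(m+2)}{(m+2)^2-mz^2}-1\ge\frac{m^2z^2}{(m+2)^3}-\frac2{m+2}\ge\frac{z^2-8}{m}.
\end{equation}
Integrating the lower bound twice proves (ii).

For (iii), fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define $Q$ by $Q(0)=Q_m(0)$, $Q'(0)=0$ and $Q''(z)=\chi(z/(\delta\sqrt m))\,Q_m''(z)$. Then \eqref{eq:Q} follows from \eqref{eq:Qm} and the bounds $|\psi_1^{(r)}(x)|\le Cx^{-r-1}$, $r=1,2$. The functions $f_m$ and $b_m$ agree when $|z|\le\delta\sqrt m/2$. As $Q''$ and $Q_m''$ are at least $-\frac12$, we have $f_m\le Ce^{-z^2/4}$ on $\R$ and $b_m\le Ce^{-z^2/4}$ on $[0,m]$. Together with \eqref{eq:outside}, this gives \eqref{eq:fb}.
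\end{proof}

The lower bound needs only part (ii) of the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\eta'\df(1-\e)\eta$ and $\mathcal E\df\{\max_jD_j\le\frac12+\eta'\}$. Let $m_0$ be a large constant. We take the constant in the assumption $\eta\le c\min_jm_j$ so small that $c\le1/m_0$ and $(48c)^{2/3}\le\e$.

Suppose first that the gaps with $m_j\le m_0$ contribute at least half of $\Sigma(\eta)$. There are then at least $\Sigma(\eta)/2$ such gaps, and $\eta\le1$. On $\mathcal E$, each of them satisfies $Y_{t_j}-Y_{t_{j-1}}\le m_j+3$. These events are independent and have probability at most $e^{-c}$, which proves (a) in this case.

Suppose now that these gaps contribute less than half. If $m_j>2m_{j-1}$, then $F_\eta(m_j)\le F_\eta(m_{j-1})/4$, so such indices contribute at most $\Sigma(\eta)/4$. Hence there is a set $\mathcal J$ of indices $j\ge2$, all of the same parity, such that
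\begin{equation}\label{eq:J}
m_0<m_j\le2m_{j-1}\quad\text{for }j\in\mathcal J,\qquad
\sum_{j\in\mathcal J}F_\eta(m_j)\ge\frac12\Big(\frac{\Sigma(\eta)}4-m_1^{-2}\Big).
\end{equation}
Fix $j\in\mathcal J$, and write $m=m_j$ and $\sigma=\sigma_j$. Since $X$ takes integer values, on $\mathcal E$ we have
\[
\xi_j\df X_{t_j}-X_{t_{j-1}}\ \ge\ \xi_j'\df\big\lceil Y_{t_j}-\tfrac12-\eta'\big\rceil-\big\lfloor Y_{t_{j-1}}+\tfrac12+\eta'\big\rfloor .
\]
Let $U\df Y_{t_{j-1}}+\eta'-\lfloor Y_{t_{j-1}}+\frac12+\eta'\rfloor$, so that $\xi_j'=\lceil Y_{t_j}-Y_{t_{j-1}}+U-2\eta'-\frac12\rceil$. Let $\mathcal G_{j-2}$ be the $\sigma$-field generated by $Y_{t_0},\dots,Y_{t_{j-2}}$. By Poisson summation, the conditional density of $U$ given $\mathcal G_{j-2}$ is $1+O(e^{-\pi^2m_{j-1}/2})$ on $[-\frac12,\frac12)$. By \eqref{eq:J}, it is at least $e^{-1/m}$ if $m_0$ is large.

Put $L\df(48\eta\sqrt m)^{1/3}$ and $\gamma\df2\eta'/\sigma=(1-\e)L^3/(12m)$. For an integer $k=\frac m2+\sigma z$ with $z\ge2$, the convexity of $\phi$ on $[1,\infty)$ gives
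\begin{equation}\label{eq:lowpmf}
\PP(\xi_j'=k\mid\mathcal G_{j-2})\ge\frac{e^{-1/m}}{\sigma}\iint_{[-\frac12,\frac12]^2}\phi\Big(z+\gamma+\frac{u'-u}{\sigma}\Big)\rd u\,\rd u'\ge\frac{e^{-1/m}}{\sigma}\,\phi(z+\gamma).
\end{equation}
Since $L^2\le\e m$, we have $\gamma\le\e L/12$. Thus, for $z\ge(1-\e/4)L$,
\[
\gamma z+\frac{\gamma^2}2\le\frac{(1+\e/18)(1-\e)}{(1-\e/4)^3}\cdot\frac{z^4}{12m},
\]
and the first factor on the right is smaller than $1$. By Lemma~\ref{lem:b}(ii), there is a constant $C_1\ge2$ such that
\begin{equation}\label{eq:compare}
\sigma^{-1}\phi(z+\gamma)\ge e^{3/m}\,\PP(\xi_j=k)\qquad\text{whenever }z\ge z_0\df(1-\e/4)L+C_1 .
\end{equation}
(For $k>m$ the right-hand side is zero.) Let $k_j\df\lceil\frac m2+\sigma z_0\rceil$, and let $\pi_j$ be the sum over $k\ge k_j$ of the last expression in \eqref{eq:lowpmf}. Then
\[
\PP(\xi_j'\ge k_j\mid\mathcal G_{j-2})\ge\pi_j,\qquad \PP(\xi_j\ge k_j)\le e^{-2/m}\pi_j,\qquad
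\pi_j\ge e^{-1}\Psi(z_0+\gamma+1)\ge c\,e^{-L^2/2},
\]
where the last step uses $z_0+\gamma\le(1-\e/6)L+C_1$.

Let $S\df\sum_{j\in\mathcal J}m_j^{-1}\mathbf 1\{\xi_j\ge k_j\}$, and define $S'$ in the same way from the $\xi_j'$. On $\mathcal E$ we have $S\ge S'$. The $\xi_j$ are independent, and $\xi_i'$ is $\mathcal G_{j-2}$-measurable for $i<j$ in $\mathcal J$. By the Cauchy--Schwarz inequality and successive conditioning,
\[
\PP(\mathcal E)^2\le\big(\EE e^{(S-S')/2}\big)^2\le\EE e^{S}\;\EE e^{-S'}
\le\exp\Big(-\sum_{j\in\mathcal J}\pi_j\big(1-e^{-1/m_j}\big)^2\Big)\le\exp\Big(-c\sum_{j\in\mathcal J}F_\eta(m_j)\Big).
\]
We may assume that $c\le1$, and then \eqref{eq:J} gives (a).
\end{proof}

We turn to the construction. The next lemma describes the deformation of one standardized increment.

\begin{lemma}\label{lem:path}
Let $\delta\in(0,\frac1{20}]$, let $m\ge m_0(\delta)$, and put $\sigma\df\sqrt m/2$. There are even probability densities $p_s=e^{\ell_s}$ and functions $\kappa_s$, smooth in $(s,z)\in[0,1]\times\R$, such that
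\begin{equation}\label{eq:path}
p_0=\phi,\qquad \int\big|p_1(z)-\sigma b_m(\tfrac m2+\sigma z)\big|\,\rd z\le Ce^{-cm},\qquad \partial_sp_s=(\kappa_sp_s)^{(4)},
\end{equation}
and
\begin{gather}
-2\le\ell_s''\le-(1-\delta),\qquad|\ell_s'''|+|\ell_s^{(4)}|\le C,\qquad
|\kappa_s^{(r)}(z)|\le \frac{C\jb z^r}{m}\quad(0\le r\le4),\label{eq:pathbounds}\\
|(\kappa_sp_s)'''(z)|\le\frac{(1+4\delta)|z|^3+C}{12m}\,p_s(z).\label{eq:sharp}
\end{gather}
\end{lemma}

\begin{proof}
Take $Q$ from Lemma~\ref{lem:b}(iii). For $|\beta|\le\frac18$, consider the density proportional to $\phi(z)\exp(-sQ(z)+\beta z^2)$, and let $\mathcal V(s,\beta)$ be its variance. This density is even and its logarithm has second derivative in $[-2,-\frac12]$, so it lies between $ce^{-z^2}$ and $Ce^{-z^2/4}$. Also $|Q(z)|\le C\jb z^4/m$. Hence
\[
\partial_\beta\mathcal V=\operatorname{Var}(z^2)\ge c,\qquad|\partial_s\mathcal V|=|\operatorname{Cov}(z^2,Q)|\le C/m,\qquad\mathcal V(0,0)=1 .
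\]
For large $m$, the equation $\mathcal V(s,\beta(s))=1$ therefore has a unique solution. It is smooth, with $\beta(0)=0$ and $|\beta'|\le C/m$. Let $p_s$ be the corresponding density. The bounds on $\ell_s$ follow from \eqref{eq:Q}. By Lemma~\ref{lem:b}(i) and \eqref{eq:fb}, both $\int\phi e^{-Q}$ and $\mathcal V(1,0)$ are $1+O(e^{-cm})$. Thus $\beta(1)=O(e^{-cm})$, and the estimate for $p_1$ follows.

Next, $\partial_s\ell_s=-Q+\int Qp_s+\beta'(s)(z^2-1)$, so \eqref{eq:Q} gives
\begin{equation}\label{eq:dl}
|\partial_s\ell_s(z)|\le\frac{(1+2\delta)z^4+C}{12m}.
\end{equation}
Put $g(z)\df\frac16\int_z^\infty(y-z)^3\,\partial_sp_s(y)\,\rd y$ and $\kappa_s\df g/p_s$. Then $g^{(4)}=\partial_sp_s$. The function $\partial_sp_s$ is even and orthogonal to all polynomials of degree at most $3$, so $g$ is even. For $z\ge0$ and $0\le r\le3$, \eqref{eq:dl} and the upper bound on $\ell_s''$ yield
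\[
\frac{|g^{(r)}(z)|}{p_s(z)}\le\frac1{12m}\int_0^\infty\frac{u^{3-r}}{(3-r)!}\big[(1+2\delta)(z+u)^4+C\big]e^{-(1-\delta)(zu+u^2/2)}\,\rd u .
\]
The integral does not depend on $m$ or $s$. It is continuous in $z$ and is asymptotic to $(1+2\delta)(1-\delta)^{r-4}z^r$ as $z\to\infty$. Since $(1+2\delta)/(1-\delta)<1+4\delta$, this proves \eqref{eq:sharp}. With \eqref{eq:dl}, it also shows that $|g^{(r)}|\le Cm^{-1}\jb z^rp_s$ for $r\le4$. Finally $|(1/p_s)^{(r)}|\le C\jb z^r/p_s$ for $r\le 4$, and Leibniz's rule gives the bounds on $\kappa_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Choose $\delta\in(0,\frac1{20}]$ so that
\begin{equation}\label{eq:delta}
(1-\delta)(1-8\delta)(1+\e/2)^{2/3}\ge1 .
\end{equation}
The assumption on $\eta$ gives $F_\eta(m_j)\ge m_j^{-2}\exp(-\frac12(48c)^{2/3}m_j)$. If the constant $c$ of the theorem is small enough, it follows that $m_j\ge m_0(\delta)$ for all $j$, and that the errors in \eqref{eq:path} for $m=m_1,\dots,m_K$ have sum at most $C\Sigma(\eta)$.

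We use the coordinates $z\in\R^K$ defined by $y_j=t_j/2+\sum_{i\le j}\sigma_iz_i$. Let $p_i,\ell_i,\kappa_i$ be the functions of Lemma~\ref{lem:path} for $m=m_i$, evaluated at $z_i$, and let $\rho=\rho_s\df\prod_ip_i$. Then $\rho_0$ is the density of $\PP_Y$. If $P_i$ are probability measures and $P_i'$ are signed measures, then
\begin{equation}\label{eq:product}
\Big\|\bigotimes_iP_i-\bigotimes_iP_i'\Big\|\le\prod_i\big(1+\|P_i-P_i'\|\big)-1 .
\end{equation}
So $\rho_1$ is within $C\Sigma(\eta)$ of $\BB$, and it suffices to carry $\rho_0$ close to $\rho_1$. Below, $\EE$, $\PP$ and $\|\cdot\|_q$ refer to $\rho_s$, and all estimates are uniform in $s$. We use a parameter $R\ge1$. Constants do not depend on $R$ until it is fixed at the end of Step~3.

\medskip\noindent\emph{Step 1: an exact velocity field.}
Let $I_{i,0}\df[t_{i-1},t_i]$. For $l\ge1$, let $I_{i,l}\subset\R$ be the interval with the same midpoint and with length $2^lRm_i$. Let $G_{i,l}$ be the distribution function of the uniform law on $I_{i,l}$. Define $a_{i,l}\in\R^K$ and a directional derivative by
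\[
(a_{i,l})_k\df\frac{G_{i,l}(t_k)-G_{i,l}(t_{k-1})}{\sigma_k},\qquad\partial_{i,l}\df a_{i,l}\cdot\nabla .
\]
Then $\partial_{i,0}=\sigma_i^{-1}\partial/\partial z_i$, and
\begin{equation}\label{eq:anorm}
|a_{i,l}|^2=\sum_k\frac{4\,|I_{i,l}\cap I_{k,0}|^2}{m_k|I_{i,l}|^2}\le\frac4{|I_{i,l}|}.
\end{equation}
Put
\[
A_{i,l}\df\frac{\sigma_i^4}{\rho}\sum_{r=0}^3\partial_{i,l}^{\,3-r}\,\partial_{i,l+1}^{\,r}(\kappa_i\rho).
\]
By \eqref{eq:path}, and because $a_{i,l}\to0$ as $l\to\infty$,
\[
\partial_s\rho=\sum_i\sigma_i^4\,\partial_{i,0}^4(\kappa_i\rho)
=\sum_i\sum_{l\ge0}\sigma_i^4\big(\partial_{i,l}^4-\partial_{i,l+1}^4\big)(\kappa_i\rho)
=\sum_{i,l}(\partial_{i,l}-\partial_{i,l+1})(A_{i,l}\,\rho).
\]
By \eqref{eq:anorm}, these series converge locally uniformly with all their derivatives. We have shown that
\begin{equation}\label{eq:cont}
\partial_s\rho+\dv(\rho v)=0,\qquad v_k\df\frac{w_k-w_{k-1}}{\sigma_k},\qquad
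w_j\df\sum_{i,l}A_{i,l}\big[G_{i,l+1}(t_j)-G_{i,l}(t_j)\big],
\end{equation}
where $1\le k\le K$ and $0\le j\le K$. The intervals are concentric, so the bracket has absolute value at most $\frac12$, and it vanishes unless $t_j\in I_{i,l+1}$. Therefore
\begin{equation}\label{eq:half}
|w_j|\le\frac12\sum_{(i,l):\,t_j\in I_{i,l+1}}|A_{i,l}|,\qquad
|\nabla w_j|\le\frac12\sum_{(i,l):\,t_j\in I_{i,l+1}}|\nabla A_{i,l}|.
\end{equation}

\medskip\noindent\emph{Step 2: the local scale of the gaps.}
Let $d_{ij}$ be the distance from $t_j$ to the midpoint of $I_{i,0}$, and put
\[
\nu_{ij}\df\max\{m_i,d_{ij}/R\},\qquad\mu_j\df\min_i\nu_{ij},\qquad\mathcal N_j\df\{i:t_j\in I_{i,1}\}.
\]
Then $t_j\in I_{i,l+1}$ if and only if $\nu_{ij}\le2^lm_i$. In particular, $m_i=\nu_{ij}\ge\mu_j$ for $i\in\mathcal N_j$, and this includes the gaps adjacent to $t_j$. The gaps with $\nu_{ij}\le x$ lie within distance $(R+\frac12)x$ of $t_j$, so their total length is at most $3Rx$. Summing over dyadic ranges of $\nu_{ij}$ gives $\sum_im_i\nu_{ij}^{-1-\alpha}\le CR\mu_j^{-\alpha}$ for $\alpha\in\{\frac13,\frac12\}$. Hence, for these $\alpha$,
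\begin{equation}\label{eq:count}
\sum_{i\in\mathcal N_j}\Big(\frac{\mu_j}{m_i}\Big)^{\alpha}\le CR,\qquad
\sum_{(i,l):\,t_j\in I_{i,l+1}}\frac{m_i}{(2^lRm_i)^{3/2}}\le\frac{C}{R^{3/2}}\sum_i\frac{m_i}{\nu_{ij}^{3/2}}\le\frac{C}{\sqrt{R\mu_j}} .
\end{equation}
We also have
\begin{equation}\label{eq:mu}
\mu_0\ge\frac{m_1}{2R},\qquad\mu_K\ge\frac{m_K}{2R},\qquad\sum_{j=1}^KF_\eta(\mu_j)\le CR\,\Sigma(\eta).
\end{equation}
The first two bounds hold because $d_{i0}\ge m_1/2$ and $d_{iK}\ge m_K/2$. For the third, fix $i$ and $l\ge0$, and consider the indices $j\ge1$ with $\mu_j=\nu_{ij}\in[2^lm_i,2^{l+1}m_i)$. Their times lie in an interval of length $2^{l+2}Rm_i$, and each satisfies $t_j-t_{j-1}\ge\mu_j\ge2^lm_i$. So there are at most $4R+1$ of them, and each has $F_\eta(\mu_j)\le4^{-l}F_\eta(m_i)$. Now sum over $l$ and $i$.

\medskip\noindent\emph{Step 3: the tail of $w_j$.}
Put $M_{i,l}\df|\partial_{i,l}\log\rho|+|a_{i,l}|\jb{z_i}$. The variables $\ell_k'(z_k)$ are independent and symmetric, and they are uniformly sub-Gaussian by \eqref{eq:pathbounds}. With \eqref{eq:anorm}, this gives
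\begin{equation}\label{eq:M}
\|M_{i,l}\|_q\le C\sqrt q\;|I_{i,l}|^{-1/2}\quad(q\ge1),\qquad M_{i,0}\le C\jb{z_i}/\sqrt{m_i}.
\end{equation}
Expand a term $\rho^{-1}\partial_{i,l}^{3-r}\partial_{i,l+1}^r(\kappa_i\rho)$ as a sum of products in which the three derivatives are distributed among $\kappa_i$ and copies of $\log\rho$. Write $\prod|a|$ for the product of the lengths of the directions that fall on a given factor. By \eqref{eq:pathbounds}, the factor $\kappa_i$ with $n$ derivatives is at most $Cm_i^{-1}\jb{z_i}^n\prod|a|$ in absolute value, and its gradient obeys this bound with one more power of $\jb{z_i}$. Since $\log\rho=\sum_k\ell_k(z_k)$, a copy of $\log\rho$ with two or three derivatives is at most $C\prod|a|$ in absolute value. The same bound holds for the gradient of a copy with one, two or three derivatives. Thus
\begin{equation}\label{eq:terms}
\big|\rho^{-1}\partial_{i,l}^{3-r}\partial_{i,l+1}^r(\kappa_i\rho)\big|\le\frac C{m_i}M_{i,l}^{3-r}M_{i,l+1}^r,
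\end{equation}
and
\begin{equation}\label{eq:A}
|A_{i,l}|+\frac{|\nabla A_{i,l}|}{\jb{z_i}}\le Cm_i\big(M_{i,l}^3+M_{i,l+1}^3\big).
\end{equation}
For $l=0$ we need the leading constant. The term $r=0$ of $A_{i,0}$ is $\sigma_i(\kappa_ip_i)'''/p_i$, to which \eqref{eq:sharp} applies. For $r=1,2,3$ we use \eqref{eq:terms}, the bound on $M_{i,0}$ and Young's inequality. The result is
\begin{equation}\label{eq:A0}
|A_{i,0}|\le\frac{(1+5\delta)|z_i|^3+C}{24\sqrt{m_i}}+Cm_iM_{i,1}^3 .
\end{equation}
Insert \eqref{eq:A0} for $l=0$ and \eqref{eq:A} for $l\ge1$ in \eqref{eq:half}. By \eqref{eq:M}, \eqref{eq:count} and Minkowski's inequality,
\[
48\sqrt{\mu_j}\,|w_j|\le\sum_{i\in\mathcal N_j}\Big(\frac{\mu_j}{m_i}\Big)^{1/2}\big[(1+5\delta)|z_i|^3+C\big]+E_j,
\]
where $E_j\ge0$ and $\|E_j\|_q\le CR^{-1/2}q^{3/2}$ for all $q\ge1$. Put $\lambda_i\df(\mu_j/m_i)^{1/3}\le1$ for $i\in\mathcal N_j$, and recall that $\sum_{i\in\mathcal N_j}\lambda_i\le CR$. Since $x\mapsto x^{2/3}$ is subadditive,
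\[
\big(48\sqrt{\mu_j}\,|w_j|\big)^{2/3}\le(1+5\delta)\sum_{i\in\mathcal N_j}\lambda_iz_i^2+CR+E_j^{2/3}.
\]
We have $p_i\le Ce^{-(1-\delta)z_i^2/2}$, so Jensen's inequality gives $\EE\exp(\frac{1-2\delta}2\lambda_iz_i^2)\le C^{\lambda_i}$. Also $\|E_j^{2/3}\|_q\le CR^{-1/3}q$. We can therefore fix $R=R(\delta)$ so large that $\EE\exp(E_j^{2/3}/\delta)\le2$. Use the independence of the $z_i$ and H\"older's inequality with exponents $1/(1-\delta)$ and $1/\delta$. Since $(1-\delta)(1-2\delta)/(1+5\delta)\ge1-8\delta$, we obtain
\begin{equation}\label{eq:tail}
\EE\exp\Big(\frac{1-8\delta}{2}\big(48\sqrt{\mu_j}\,|w_j|\big)^{2/3}\Big)\le C .
\end{equation}
With $R$ fixed, \eqref{eq:half}, \eqref{eq:count}, \eqref{eq:M} and \eqref{eq:A} also give
\begin{equation}\label{eq:crude}
\big\||w_j|+|\nabla w_j|\big\|_{2/\delta}\le C\mu_j^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 4: truncation.}
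Let $\omega:\R\to[-1-\e,1+\e]$ be smooth, with $0\le\omega'\le1$ and $\omega(x)=x$ for $|x|\le1+\e/2$. Put $\tilde w_0\df0$ and $\tilde w_j\df\eta\,\omega(w_j/\eta)$ for $j\ge1$, with $\tilde w_j\df0$ if $\eta=0$. Let
\[
\tilde v_k\df\frac{\tilde w_k-\tilde w_{k-1}}{\sigma_k},\qquad
e_j\df\EE\big[(w_j-\tilde w_j)^2+|\nabla(w_j-\tilde w_j)|^2\big].
\]
By \eqref{eq:crude}, $e_0\le C/\mu_0$. For $j\ge1$, H\"older's inequality, \eqref{eq:crude}, \eqref{eq:tail} and \eqref{eq:delta} give
\[
e_j\le\frac C{\mu_j}\,\PP\big(|w_j|\ge(1+\e/2)\eta\big)^{1-\delta}\le C\mu_jF_\eta(\mu_j).
\]
For a smooth vector field $u$ with compact support, two integrations by parts give the familiar identity
\[
\EE\Big(\frac{\dv(\rho u)}{\rho}\Big)^2=\EE\sum_{i,k}\frac{\partial u_i}{\partial z_k}\frac{\partial u_k}{\partial z_i}-\EE\sum_k\ell_k''u_k^2 .
\]
The right-hand side is at most $2\sum_k\EE[u_k^2+|\nabla u_k|^2]$. By a cutoff and Fatou's lemma, this upper bound holds for every smooth $u$. Apply it to $u=v-\tilde v$, and recall that $m_k\ge\max\{\mu_{k-1},\mu_k\}$. By \eqref{eq:cont} and \eqref{eq:mu},
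\begin{equation}\label{eq:defect}
\Big(\int\big|\partial_s\rho+\dv(\rho\tilde v)\big|\,\rd z\Big)^2\le C\sum_{j=0}^K\frac{e_j}{\mu_j}\le C\big(m_1^{-2}+\Sigma(\eta)\big).
\end{equation}

\medskip\noindent\emph{Step 5: the flow.}
The field $\tilde v$ is smooth and bounded on $[0,1]\times\R^K$, so it generates a flow of diffeomorphisms $T^s$, with $T^0$ the identity. Along the flow, $y_j$ has velocity $\tilde w_j$. Hence $T\df T^1$ moves each $y_j$ by at most $(1+\e)\eta$. If $J^s$ is the Jacobian determinant of $T^s$, Liouville's formula gives
\[
\frac{\rd}{\rd s}\big[(\rho_s\circ T^s)\,J^s\big]=\big[(\partial_s\rho+\dv(\rho\tilde v))\circ T^s\big]\,J^s .
\]
Integrating in $s$ and $z$, we get $\|T_\#\rho_0-\rho_1\|\le\int_0^1\!\int|\partial_s\rho+\dv(\rho\tilde v)|\,\rd z\,\rd s$, and \eqref{eq:defect} proves the first claim. To keep $y_K$ fixed, take $\tilde w_K\df0$ instead. This adds at most $C\mu_K^{-2}\le Cm_K^{-2}$ to \eqref{eq:defect}.
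\end{proof}

For the rounding step we need a one-dimensional continuity correction whose size is capped.

\begin{lemma}\label{lem:round}
There are absolute constants $n_0,c,C>0$ with the following property. Let $n\ge n_0$ and $\eta\in[0,\frac12]$. Let $h=e^{-V}$ be a smooth probability density with $2/n\le V''\le16/n$, and put $\pi_k\df h(k)/\sum_{i\in\Z}h(i)$. Then there is a nondecreasing map $T:\R\to\Z$ such that $|T(y)-y|\le\frac12+\eta$ for all $y$, and such that $\pi'\df T_\#h$ satisfies
\begin{equation}\label{eq:hell}
\sum_{k\in\Z}\Big(\sqrt{\pi_k}-\sqrt{\pi_k'}\Big)^2\le Cn^{-2}e^{-c\eta^2n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $y^\star$ be the mode of $h$, and put $\zeta(y)\df|y-y^\star|/\sqrt n$. Then $|V'|\le16\zeta/\sqrt n$ and $ce^{-8\zeta^2}\le\sqrt n\,h\le Ce^{-\zeta^2}$. Rounding to the nearest integer produces the probabilities
\[
a_k\df\int_{k-1/2}^{k+1/2}h=h(k)\,e^{O(1/n)}\,\frac{\sinh(V'(k)/2)}{V'(k)/2}.
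\]
Since $0\le1-x/\sinh x\le x^2/6$, we have $|h(k)-a_k|\le Cn^{-1}\jb{\zeta(k)}^2a_k$. Summation gives $\sum_kh(k)=1+O(1/n)$, and so
\begin{equation}\label{eq:pia}
|\pi_k-a_k|\le Cn^{-1}\jb{\zeta(k)}^2a_k .
\end{equation}
Let $\Lambda\df c_0\eta\sqrt n$, where $c_0\le1$ is a small constant. If $\Lambda<1$, rounding to the nearest integer satisfies \eqref{eq:hell} by \eqref{eq:pia}.

Suppose that $\Lambda\ge1$, and let $\mathcal K\df\{k:\zeta(k)\le\Lambda\}$. Then $\pi(\mathcal K)\ge c$, and \eqref{eq:pia} gives
\[
\sum_{k\notin\mathcal K}\frac{(\pi_k-a_k)^2}{a_k}\le Cn^{-2}e^{-\Lambda^2/2},\qquad
\Big|\frac{a(\mathcal K)}{\pi(\mathcal K)}-1\Big|\le C\sum_{k\notin\mathcal K}|\pi_k-a_k|\le Cn^{-1}e^{-\Lambda^2/2}.
\]
Define $\pi_k'\df a_k$ for $k\notin\mathcal K$, and $\pi_k'\df\pi_k\,a(\mathcal K)/\pi(\mathcal K)$ for $k\in\mathcal K$. This law satisfies \eqref{eq:hell}, and \eqref{eq:pia} holds with $\pi'$ in place of $\pi$. Define $u_k$ by $\int_{-\infty}^{u_k}h=\sum_{i\le k}\pi_i'$, and let $T\df k$ on $(u_{k-1},u_k]$.

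It remains to show that $|u_k-y|\le\eta$, where $y\df k+\frac12$. We have $u_k=y$ unless both $k$ and $k+1$ belong to $\mathcal K$. In that case, assume that $y\ge y^\star$; otherwise argue with the left tail. As $h(y+x\sqrt n)\le h(y)e^{-2\zeta(y)x-x^2}$ for $x\ge0$,
\[
\Big|\int_y^{u_k}h\Big|=\Big|\sum_{i>k}(\pi_i'-a_i)\Big|\le\frac Cn\int_y^\infty\jb\zeta^2h\le\frac{C\Lambda}{\sqrt n}\,h(y)=Cc_0\,\eta\,h(y),
\]
with $C$ independent of $c_0$. On $[k,k+1]$ we have $|V'|\le8$, and hence $h\ge e^{-4}h(y)$. Choosing $c_0\le e^{-4}/C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Take $f_m$ from Lemma~\ref{lem:b}(iii) with $\delta=\frac1{20}$. Let $\|g\|_*\df\sup_x\sum_{k\in\Z}|g(x+k)|$, which is at least $\int|g|$. Each term of $\Theta$ is at least $n_j^{-2}e^{-cn_j/4}\ge m_j^{-2}e^{-cm_j/4}$. So, if the constant $c$ of the theorem is small enough, all the gaps exceed $\max\{16,n_0\}$ and, by \eqref{eq:fb}, the numbers $\tau_j\df\|f_{m_j}-b_{m_j}\|_*$ have sum at most $C\Theta$. Since $f_{m_j}\ge0$, \eqref{eq:sumint} gives $\|f_{m_j}\|_*\le1+\tau_j$ and $\|b_{m_j}\|_*\le1+2\tau_j$.

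For $A\subseteq\{1,\dots,K\}$, put counting measure on $\Z$ on the coordinates in $A$ and Lebesgue measure on the others. Let $\BB_A$ and $\FF_A$ have the densities $\prod_jb_{m_j}(y_j-y_{j-1})$ and $\prod_jf_{m_j}(y_j-y_{j-1})$ with respect to this product. Then $\BB_\emptyset=\BB$ and $\BB_{\{1,\dots,K\}}=\PP_X$. Replacing one factor at a time, and integrating out $y_K,\dots,y_1$ in this order, we find that
\begin{equation}\label{eq:FB}
\|\FF_A-\BB_A\|\le C\Theta\qquad\text{for every }A .
\end{equation}

Let $A'$ be the set of odd indices or the set of even indices, and let $A$ be disjoint from $A'$. By \eqref{eq:sumint}, $\BB_A$ and $\BB_{A\cup A'}$ have the same marginal on the coordinates outside $A'$. By \eqref{eq:FB}, the corresponding marginals of $\FF_A$ and $\FF_{A\cup A'}$ differ by at most $C\Theta$. Given these coordinates, the $y_j$ with $j\in A'$ are independent under both measures. Under $\FF_A$, the conditional density of $y_j$ is
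\[
h_j(y)\propto f_{m_j}(y-y_{j-1})\,f_{m_{j+1}}(y_{j+1}-y),
\]
without the second factor if $j=K$. Under $\FF_{A\cup A'}$, its conditional law is the normalized restriction of $h_j$ to $\Z$. By \eqref{eq:Q}, $2/n_j\le-(\log h_j)''\le16/n_j$, whatever the conditioning.

Apply to each $y_j$ with $j\in A'$ the map of Lemma~\ref{lem:round} for $h_j$, $n_j$ and $\eta_j$. The construction of that map is measurable in $(y_{j-1},y_{j+1})$. The total variation norm of the difference of two product laws is at most twice the square root of the sum of the squared Hellinger distances \eqref{eq:hell} between their factors. So the resulting map carries $\FF_A$ to within $C\Theta^{1/2}$ of $\FF_{A\cup A'}$.

Do this first with $A=\emptyset$ and $A'$ the odd indices, and then with $A$ the odd indices and $A'$ the even ones. The composition moves each $y_j$ once, by at most $\frac12+\eta_j$. Taking images does not increase $\|\cdot\|$, so \eqref{eq:FB} finishes the proof.
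\end{proof}

The two steps can now be combined.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $\Sigma(\eta)$ is below a small constant, since the claim is otherwise trivial. Let $T$ be given by Theorem~\ref{thm:transport} with $\e/2$ in place of $\e$. In Theorem~\ref{thm:round}, take $\eta_j\df\min\{\frac12,\e\eta/2\}$. The $j$-th term of $\Theta$ is then at most $CF_\eta(n_j)$. If $\eta_j=\frac12$, this holds because $\eta/n_j$ is below a small constant. Otherwise it holds because $x^{1/3}=o(x)$ as $x=\eta^2n_j\to\infty$. Each gap occurs at most twice among the $n_j$, so $\Theta\le C\Sigma(\eta)$.

Let $T'$ be the map of Theorem~\ref{thm:round}. Then $T'\circ T$ moves each coordinate by at most $\frac12+(1+\e)\eta$, and
\[
\|(T'\circ T)_\#\PP_Y-\PP_X\|\le\|T_\#\PP_Y-\BB\|+\|T'_\#\BB-\PP_X\|\le C\big(m_1^{-2}+\Sigma(\eta)\big)^{1/2}.
\]
Couple $(X_{t_j})_j$ maximally with the image of $(Y_{t_j})_j$ under $T'\circ T$, and draw the rest of each process from its conditional law.
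\end{proof}

To pass from high probability to probability one, we use the following lemma.

\begin{lemma}\label{lem:01}
Let $P$ and $P'$ be probability measures on $\R^\N$ with trivial tail $\sigma$-fields. Let $\mathcal E\subseteq\R^\N\times\R^\N$ be a Borel set that is invariant under changes of finitely many coordinates. If some coupling of $P$ and $P'$ gives $\mathcal E$ probability at least $3/4$, then some coupling gives it probability one.
\end{lemma}

\begin{proof}
Let $\tilde P\ll P$ and $\tilde P'\ll P'$ be probability measures. By backward martingale convergence, the laws of $(x_j)_{j\ge J}$ under $\tilde P$ and $P$ approach each other in total variation as $J\to\infty$. The same holds for $\tilde P'$ and $P'$. Gluing two maximal couplings to the given coupling, we obtain a coupling of $\tilde P$ and $\tilde P'$ that gives $\mathcal E$ probability at least $1/2$.

Now keep the restriction to $\mathcal E$ of the given coupling, and subtract its marginals from $P$ and $P'$. If the remainders are not zero, normalize them, apply the previous paragraph, and repeat. The remaining mass is at least halved at each stage. The sum of the kept pieces, scaled back, is a coupling of $P$ and $P'$ concentrated on $\mathcal E$.
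\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
If $m_j\not\to\infty$, then $\eta^\star=\infty$ and $\sum_jm_j^{-2}=\infty$. Infinitely many gaps then have the same length. Over these gaps the increments of $X$ are bounded and those of $Y$ are almost surely unbounded, so $\limsup_jD_j=\infty$. Assume from now on that $m_j\to\infty$. The inequalities $\sup_mN(m)F_\eta(m)\le\Sigma(\eta)\le\sum_mN(m)F_\eta(m)$ show that $\Sigma(\eta)$ is infinite for $\eta<\eta^\star$ and finite for $\eta>\eta^\star$.

\emph{Lower bounds.} Suppose that $\Sigma(\eta)=\infty$. For large $J$, apply Theorem~\ref{thm:main}(a) to the times $0<t_J<\dots<t_K$, and let $K\to\infty$. This shows that the event $\{\sup_{j\ge J}D_j\le\frac12+(1-\e)\eta\}$ is null. We obtain the first claim of (ii), and the lower bound in (i) when $\eta^\star>0$. In all cases $D_j\ge\operatorname{dist}(Y_{t_j},\Z)$. Given the past of $Y$ up to time $t_{j-1}$, the fractional part of $Y_{t_j}$ has a density bounded below by an absolute constant. Hence $\limsup_jD_j\ge\frac12$ almost surely, which covers $\eta^\star=0$.

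\emph{Constructions.} It is enough to find $J$ and numbers $d_j$ such that, for arbitrarily large $K$, some coupling satisfies
\begin{equation}\label{eq:finite}
\PP\big(D_j\le d_j\text{ for }J\le j\le K\big)\ge3/4,
\end{equation}
with $d_j\to\frac12+\eta^\star$ for (i) and $d_j=\frac12$ for (ii). Indeed, the couplings of $(X_{t_j})$ and $(Y_{t_j})$ form a weakly compact set, and the events in \eqref{eq:finite} are closed and decrease with $K$. So a limit point satisfies \eqref{eq:finite} with $K=\infty$. Both sequences have trivial tails by the Hewitt--Savage law, and Lemma~\ref{lem:01} applies to the event that $D_j\le d_j$ for all large $j$.

For (ii), \eqref{eq:finite} follows from Theorem~\ref{thm:main}(b) with $\eta=0$, applied to $0<t_J<\dots<t_K$ with $J$ large.

For (i), we may assume that $\eta^\star<\infty$. Choose $J=J_1<J_2<\cdots$ growing fast enough for the following to hold. Theorem~\ref{thm:transport}, with $\e=1/(r+1)$, $\eta=\eta^\star+1/r$ and the last coordinate fixed, applies to the block of gaps $(m_j)_{J_r<j\le J_{r+1}}$ with an error of at most $2^{-r}/20$. This is possible because $\Sigma(\eta^\star+1/r)<\infty$ and $m_j\to\infty$. On the initial gap $[0,t_J]$ use the identity, whose error is at most $C/t_J\le1/20$ by the same theorem with $\eta=0$.

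Consider the times $0<t_J<\dots<t_K$, where $K$ is one of the $J_r$. The measures $\PP_Y$ and $\BB$ are products in the increments, and each block map preserves the total increment of its block. So the block maps together move each $y_j$ in block $r$ by at most $(1+\frac1{r+1})(\eta^\star+\frac1r)$. By \eqref{eq:product}, their total error is at most $e^{1/10}-1<1/8$. Follow them by the map of Theorem~\ref{thm:round} with $\eta_j=n_j^{-1/4}$. Since $\eta^\star<\infty$, the series $\sum_je^{-c\sqrt{m_j}}$ converges, so the error of this map is below $1/8$ if $J$ is large, uniformly in $K$. A maximal coupling now gives \eqref{eq:finite}, with numbers $d_j\to\frac12+\eta^\star$ that can be chosen independently of $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Here $K=\lfloor n/m\rfloor$ and $\Sigma(0)=K/m^2$. If $n/m^3\to0$, Theorem~\ref{thm:main}(b) with $\eta=0$ gives couplings with $\PP(\Delta_n\le\frac12)\to1$. Otherwise there is a subsequence along which $K\to\infty$ and $K/m^2$ is bounded away from zero. Along it, the bound $\exp((1-cK)/m^2)$ of Theorem~\ref{thm:main}(a) is eventually below a constant smaller than $1$. This proves (i).

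Under the assumptions of (ii), $\theta_n/m\to0$ and, for each fixed $\lambda>0$,
\[
\Sigma(\lambda\theta_n)\sim(n/m^3)^{1-\lambda^{2/3}} .
\]
This tends to infinity if $\lambda<1$ and to zero if $\lambda>1$. Since $\e$ is arbitrary, Theorem~\ref{thm:main}(a) gives the first claim. Theorem~\ref{thm:main}(b), with $\lambda\downarrow1$ and $\e\downarrow0$ slowly enough, gives the second.
\end{proof}

\end{document}
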